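# Low-Rank Evolution Strategies Linearise: A Short Proof

Claude

*Autonomous unpublished manuscript*

## Abstract

EGGROLL (Sarkar et al., 2025) replaces the Gaussian perturbations of evolution strategies (ES) by random low-rank matrices. Its main guarantee is that, at fixed rank and growing dimension, the expected update approaches both the gradient of the fitness and the Gaussian ES update. We give a short proof from Cauchy–Schwarz, one pointwise bound and one moment estimate, and improve the leading error term by a factor $\sqrt d$. The original error estimate is obtained under the original hypotheses. The accompanying claim that the error vanishes is false for some extremely thin matrices. We prove it whenever the original error estimate tends to zero, and more generally under a condition that is sharp up to a constant. We also give short, self-contained proofs of the companion theorems on Gaussian linearisation and $O(r^{-1})$ convergence in the rank.

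## 1 Introduction

Evolution strategies optimise a fitness function by averaging random perturbations, each weighted by the fitness it achieves. Dense perturbations are costly for large weight matrices, so Sarkar et al. (2025) use perturbations of rank $r$, often with $r=1$. Their Theorem 3 justifies this choice for fitness functions that are smooth near the current parameters and may be discontinuous elsewhere. This is the consistency result announced in their abstract, and we treat it as their main theorem.

The difficulty lies in perturbations that leave the region of smoothness. The original proof estimates the probability of this event using norm concentration, sub-exponential variables and a union bound. It then compares with Gaussian ES through a separate theorem, proved with a cut-off function and Stein's lemma. Six lemmas are involved in all.

Our proof never estimates that probability. Outside a ball of radius $\rho$, the error of the central difference is at most $C(|h|/\rho)^q$ for *every* large $q$, with the same $C$. This term can be added to the Taylor bound to give an inequality valid on the whole space. We take its $L^2$ norm and choose $q$. The same calculation applies to Gaussian perturbations, so no separate Gaussian theorem is needed.

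The whole proof is in Appendices A.1 and A.2. The remaining appendices contain the counterexample and the companion results, which are Theorems 1 and 4 of Sarkar et al.

## 2 Preliminaries

### 2.1 Low-Rank Perturbations

We identify $\mathbb R^{m\times n}$ with $\mathbb R^d$, where $d=mn$, and write $|\cdot|$ for the Euclidean (Frobenius) norm. For a random scalar or vector $X$, put $\|X\|_q=(\mathbb E|X|^q)^{1/q}$. Let $A\in\mathbb R^{m\times r}$ and $B\in\mathbb R^{n\times r}$ have columns $a_i$ and $b_i$.

**Assumption 1 (Sampling).** The entries of $A$ and $B$ are i.i.d. Their law is symmetric and absolutely continuous, with variance one and finite fourth moment.

The two perturbations are
$$v=\frac{AB^\top}{\sqrt r}=\frac1{\sqrt r}\sum_{i=1}^r a_ib_i^\top,\qquad z\sim\mathcal N(0,I_d).$$
Both are symmetric with identity covariance. For $v$, symmetry follows from $A\mapsto -A$, and the covariance from $\mathbb E[A_{ji}B_{li}A_{j'i'}B_{l'i'}]=\delta_{ii'}\delta_{jj'}\delta_{ll'}$.

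### 2.2 The ES and EGGROLL Updates

Given a Borel fitness $f:\mathbb R^d\to\mathbb R$, parameters $\mu$ and a noise scale $\sigma>0$, define
$$G(X)=\sigma^{-1}\,\mathbb E[Xf(\mu+\sigma X)].$$
The EGGROLL update is $\hat g_{\rm LR}=G(v)$ and the Gaussian ES gradient is $\nabla J=G(z)$.

## 3 Related Work

### 3.1 Analyses of EGGROLL

The closest work after Sarkar et al. is that of Kaya and Hashemi (2026), who treat Gaussian factors. They give a small-$\sigma$ expansion in fixed dimension for globally smooth $f$. They also give a $1/r$ expansion from an explicit characteristic function, which is more precise than our Theorem 3 in the Gaussian case. We know of no proof besides the original that covers the sampling laws and locally smooth objectives considered here.

### 3.2 Zeroth-Order Estimators and Limit Theorems

Our ingredients are classical. Cancelling even Taylor terms by central differences is standard (Spall, 1992; Berahas et al., 2022), and Kaya and Hashemi use it for EGGROLL. Obtaining exponential bounds by choosing the order of a moment is also standard (Vershynin, 2018). The sphere-to-ball identity in Appendix A.3 is used by Flaxman et al. (2005), and for bias bounds by Akhavan et al. (2023).

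Appendix B combines Lindeberg's (1922) replacement argument with Prokhorov's (1952) total variation limit theorem, which we reprove. Its recursion belongs to Bergström's method of compositions; see Rachev and Yukich (1989) and, for closely related recursive total variation bounds, Boutsikas (2011). Rates in total variation are themselves well known (Bhattacharya and Ranga Rao, 1976; Bally and Caramellino, 2016). We assume none of these results.

## 4 Analysis

*Proofs are in Appendices A and B.*

In Sections 4.1 and 4.2, $d\to\infty$, the quantities $f,\mu,\sigma$ depend on $d$, the radius $\rho>0$ is fixed, and
$$s:=\sigma\sqrt d .$$
The arguments are deterministic in $\mu$. For a random initialisation, the conclusions therefore hold almost surely whenever the assumptions do.

### 4.1 High-Dimensional Gaussian ES

**Assumption 2 (Growth).** There are $C$ and $p\ge1$, independent of $d$, such that $|\mu|\le C$, $|\nabla f(\mu)|\le C$ and $|f(x)|\le C(1+|x|^p)$.

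This is Assumptions 3 and 4 of Sarkar et al., without their global bound on $\nabla f$. We need the bound on $f$ only almost surely under the perturbation in question. They state it under the Gaussian law and, in their Lemma 5, also use it under the low-rank law.

**Assumption 3 (Locally Hölder Gradient).** On the ball $|x-\mu|<\rho$, the fitness is $C^1$ and $|\nabla f(x)-\nabla f(y)|\le L|x-y|^\alpha$, where $\alpha\in(0,1]$ and $L=O(1)$.

**Theorem 1 (Gaussian Linearisation).** *Under Assumptions 2 and 3, if $s\to0$ then $|\nabla J-\nabla f(\mu)|=O(s^\alpha)$. For each $\alpha$, some fitness attains this order.*

This is Theorem 1 of Sarkar et al. Their $\Theta$ refers to the worst case, since a linear fitness has zero error.

### 4.2 High-Dimensional EGGROLL

The rank $r$ is now fixed.

**Assumption 4 (Locally Lipschitz Hessian).** On the ball $|x-\mu|<\rho$, the fitness is $C^2$ and its Hessian is $L_d$-Lipschitz in operator norm.

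**Assumption 5 (Sub-Gaussian Entries).** For some $C_0>0$ independent of $d$, each entry $x$ of $A$ and $B$ satisfies $\mathbb P(|x|>t)\le2e^{-C_0t^2}$ for all $t>0$.

**Theorem 2 (EGGROLL Linearisation).** *Let Assumptions 1, 2, 4 and 5 hold, and let $s\to0$. There is $K>0$, depending only on $r$ and $C_0$, such that for both $g=\hat g_{\rm LR}$ and $g=\nabla J$,*
$$|g-\nabla f(\mu)|=O\big(L_d\sigma^2d^{3/2}\big)+O\big(\sigma^{-1}e^{-K\rho/s}\big).\tag{1}$$
*If moreover, for all large $d$,*
$$s^2\log d\le (K\rho)^2\min(m,n),\tag{S}$$
*then*
$$|\hat g_{\rm LR}-\nabla f(\mu)|+|\hat g_{\rm LR}-\nabla J|=O\big(L_d\sigma^2d^{3/2}+s\big).\tag{2}$$

Theorem 3 of Sarkar et al. also assumes that $L_d\sigma^2d^2\to0$ and that $\nabla^2f(\mu)$ is polynomially bounded. It makes three assertions:

- **(a)** $|\hat g_{\rm LR}-\nabla f(\mu)|=O(L_d\sigma^2d^2)+O(\sqrt d\,\sigma^{-2}e^{-K'\rho/s})$ for some $K'>0$;
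- **(b)** this bound is $o(1)$;
- **(c)** $|\hat g_{\rm LR}-\nabla J|=O(s+L_d\sigma^2d^2)=o(1)$.

Estimate (1) implies (a) with no further condition. Under (S), estimate (2) gives both $|\hat g_{\rm LR}-\nabla f(\mu)|=o(1)$ and (c).

Condition (S) excludes no case in which the original statement is true as written, because **(b) implies (S)**. Indeed, $\sqrt d\,\sigma^{-2}\ge d$ for large $d$. So (b) forces $K'\rho/s\ge\log d$ eventually, and then $s^2\log d\le K'\rho s\to0$. Condition (S) is also automatic whenever $\min(m,n)\ge\log d$.

For thinner matrices some condition is needed even for the actual error to vanish, and (S) is the right one up to its constant.

**Proposition 1 (Failure for Thin Matrices).** *Take Gaussian factors and $r=1$. Suppose that $s\to0$ and $s^2\log d\ge8\rho^2\min(m,n)$, as happens for $m=1$ and $\sigma^2=8\rho^2/(d\log d)$. Then some fitness satisfies every hypothesis of Theorem 3 of Sarkar et al., yet $\nabla f(\mu)=0$, $|\nabla J|\to0$ and $|\hat g_{\rm LR}|\to\infty$.*

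### 4.3 Rank Analysis

Finally, fix $m,n,\sigma$ and let $r$ grow.

**Theorem 3 (Rank Convergence).** *Under Assumption 1 there is $C$, depending only on $m$, $n$ and the law of the entries, such that for every bounded Borel $f$ and every $r\ge1$,*
$$|\hat g_{\rm LR}-\nabla J|\le\frac{C\sup|f|}{\sigma r}.$$

This is Theorem 4 of Sarkar et al., whose proof invokes a general theorem on Edgeworth expansions. We instead split the $r$ summands into two halves. The error of the whole is at most the product of the errors of the halves plus $O(r^{-1})$, so convergence alone forces the rate.

## 5 Conclusion

High-dimensional consistency of EGGROLL uses only three properties of the perturbation: symmetry, identity covariance and the growth of its moments. Working directly with these shortens the proof, sharpens the bound, and shows how thin a matrix must be for consistency to fail.

## A High-Dimensional Analysis

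### A.1 Remainder and Moment Bounds

Define the error of the central difference by
$$R(h)=\tfrac12\big(f(\mu+h)-f(\mu-h)\big)-\nabla f(\mu)^\top h .$$
Assumption 2 gives $|R(h)|=O(1+|h|^p)$. Hence there is $C_1$, independent of $d$ and $q$, such that
$$|R(h)|\le C_1(|h|/\rho)^q\qquad\text{for all }|h|\ge\rho\text{ and all }q\ge p.\tag{3}$$

**Lemma 1 (Bias).** *For $X\in\{v,z\}$ and any real $Y\in L^2$,*
$$G(X)-\nabla f(\mu)=\sigma^{-1}\mathbb E[XR(\sigma X)],\qquad |\mathbb E[XY]|\le\|Y\|_2 .$$

*Proof.* The identity holds because $X$ is symmetric and $\mathbb E[XX^\top]=I$. For any unit vector $\theta$, Cauchy–Schwarz gives $\mathbb E[(\theta^\top X)Y]\le\|\theta^\top X\|_2\|Y\|_2=\|Y\|_2$. ∎

Put $c=\min(C_0,1)/3$ and $\kappa=\sqrt r/c$. Integrating the tail bound of Assumption 5 gives $\mathbb Ee^{cx^2}\le1+2c/(C_0-c)\le2$. A standard normal $x$ also satisfies $\mathbb Ee^{cx^2}=(1-2c)^{-1/2}\le2$. When only $z$ is involved, take $c=1/3$.

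**Lemma 2 (Moments).** *For real $q\ge1$ we have $\|z\|_{2q}^2\le\max(q,d)/c$, and for $X\in\{v,z\}$,*
$$\|X\|_{2q}^2\le\kappa^2\max(q,m)\max(q,n).$$

*Proof.* Let $y\in\mathbb R^\ell$ have independent entries with $\mathbb Ee^{cy_i^2}\le2$. For $q\ge\ell$, the inequality $t^q\le(q/e)^qe^t$ gives
$$\mathbb E(c|y|^2)^q\le(q/e)^q2^\ell\le q^q .$$
Since $L^q$ norms increase with $q$, it follows that $\|y\|_{2q}^2\le\max(q,\ell)/c$ for all $q\ge1$. Taking $y=z$ proves both claims about $z$. For $v$, the triangle inequality and independence give $\|v\|_{2q}\le\sqrt r\,\|a_1\|_{2q}\|b_1\|_{2q}$. ∎

### A.2 EGGROLL Linearisation

*Proof of Theorem 2.* For $|h|<\rho$, expand $f(\mu\pm h)$ to second order. The even terms cancel in $R$, so $|R(h)|\le L_d|h|^3/6$. Together with (3), this gives
$$|R(h)|\le\tfrac16L_d|h|^3+C_1(|h|/\rho)^q\qquad\text{for all }h\in\mathbb R^d,\ q\ge p .$$
By Lemma 1, for $X\in\{v,z\}$,
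$$|G(X)-\nabla f(\mu)|\le\frac{L_d\sigma^2}{6}\|X\|_6^3+\frac{C_1}{\sigma}\Big(\frac{\sigma\|X\|_{2q}}{\rho}\Big)^q .$$

Set
$$K=\frac1{e\kappa},\qquad t=\frac{K\rho}{s},\qquad k=\min(m,n),\qquad q=\min\big(kt^2,\;t\sqrt d\big).$$
Since $t\to\infty$, for large $d$ we have $q\ge t\ge p$ and
$$\max(q,m)\max(q,n)=\max(d,\;qd/k,\;q^2)\le t^2d .$$
Lemma 2 now gives $\sigma\|X\|_{2q}\le\kappa ts=\rho/e$, and also $\|X\|_6\le3\kappa\sqrt d$. Therefore
$$|G(X)-\nabla f(\mu)|\le\tfrac92\kappa^3L_d\sigma^2d^{3/2}+C_1\sigma^{-1}e^{-q}.$$
As $q\ge t$, this proves (1).

Condition (S) says that $kt^2\ge\log d$. Under it we have $q\ge\log d$ as well as $q\ge t$, so
$$\sigma^{-1}e^{-q}\le\sigma^{-1}d^{-1/2}e^{-t/2}=s^{-1}e^{-K\rho/(2s)}=O(s).$$
The triangle inequality gives (2). ∎

### A.3 Gaussian Linearisation

*Proof of Theorem 1.* Split $\sigma^{-1}\mathbb E[zR(\sigma z)]$ according to whether $|\sigma z|\ge\rho$. By (3) with $q=d$ and Lemmas 1 and 2, the outer part has norm at most
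$$C_1\frac{\sqrt d}{s}\Big(\frac{s}{\rho\sqrt c}\Big)^d=O(s).$$

For the inner part, condition on $|z|=\tau<\rho/\sigma$. Then $z$ is uniform on a sphere, and the divergence theorem gives
$$\sigma^{-1}\mathbb E\big[zR(\sigma z)\,\big|\,|z|=\tau\big]=\frac{\tau^2}{d}\,\mathbb E[\nabla R(H)],$$
where $H$ is uniform in the ball of radius $\sigma\tau$. Assumption 3 gives $|\nabla R(h)|\le L|h|^\alpha$ there. By Lemma 2, the inner part has norm at most $L\sigma^\alpha\mathbb E|z|^{2+\alpha}/d=O(s^\alpha)$.

For sharpness, take $\mu=0$ and $f(x)=x_1|x|^\alpha$. Then $|\nabla f(x)|\le2|x|^\alpha$, and $\|\nabla^2f(x)\|\le4|x|^{\alpha-1}$ for $x\neq0$. Use the first bound when $|x-y|\ge|x|/2$, and otherwise integrate the second along the segment from $x$ to $y$. This verifies Assumption 3 with $L=10$. We have $\nabla f(0)=0$, while Jensen's inequality gives
$$(\nabla J)_1=\sigma^\alpha\mathbb E|z|^{2+\alpha}/d\ge s^\alpha.\qquad∎$$

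### A.4 Thin Matrices

*Proof of Proposition 1.* Assume $m\le n$. Take $\mu=0$ and $f(x)=\operatorname{sign}(x_1)\mathbf 1\{|x|\ge\rho\}$. This function is bounded, vanishes on the ball, and has zero gradient almost everywhere. Sarkar et al. expressly allow discontinuities outside the ball, so their hypotheses hold with $L_d=1/d$. Theorem 1 gives $|\nabla J|\to0$.

Write $v=ab^\top$, with subscripts now denoting coordinates, and put $\lambda=2\rho/s\to\infty$. Consider the event
$$|a_i|\ge\lambda\ \text{ for all }i\le m,\qquad |b_1|\ge1,\qquad |b|^2\ge n/4 .$$
On this event, $|\sigma v|\ge\rho$ and $|v_1|\ge1$ for large $d$.

For large $d$ we have $\mathbb P(|a_i|\ge\lambda)\ge e^{-\lambda^2}$. Since $n\to\infty$, the conditions on $b$ have probability tending to $\mathbb P(|b_1|\ge1)>1/4$. The event therefore has probability at least $\frac14e^{-m\lambda^2}\ge\frac14d^{-1/2}$, and
$$(\hat g_{\rm LR})_1=\sigma^{-1}\mathbb E\big[|v_1|\mathbf 1\{|\sigma v|\ge\rho\}\big]\ge\frac1{4s}\to\infty.\qquad∎$$

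## B Asymptotic Rank Analysis

Here constants may depend on $m$, $n$ and the law of the entries. Products and powers of measures denote convolutions, and densities are identified with their measures. For a signed measure $\nu$, put
$$\|\nu\|_*=\int(1+|x|)\,d|\nu|(x).$$
This norm satisfies $\|\nu\nu'\|_*\le\|\nu\|_*\|\nu'\|_*$. It does not increase when $\nu$ is pushed forward by $x\mapsto\lambda x$ with $0<\lambda\le1$.

Let $u=a_1b_1^\top$, which is symmetric with identity covariance and $\mathbb E|u|^4<\infty$. Let $\pi_r$ be the law of $v$ at rank $r$, let $\gamma_\tau$ be the density of $\mathcal N(0,\tau I_d)$, and put
$$\delta_r=\|\pi_r-\gamma_1\|_*\le2(1+\sqrt d).$$
Since $|\hat g_{\rm LR}-\nabla J|\le\sigma^{-1}\sup|f|\,\delta_r$, it suffices to prove $\delta_r=O(r^{-1})$. We begin with convergence at no specified rate, by the usual Fourier argument.

**Lemma 3 (Prokhorov).** $\delta_r\to0$.

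*Proof.* Let $U$ be the law of $u$ and $\varphi$ its characteristic function. At rank $n$ the matrix $B$ is almost surely invertible, and then $A\mapsto AB^\top$ is a linear bijection. Hence $U^n$ has a density $w$. Its transform $\hat w=\varphi^n$ has modulus less than one away from the origin and vanishes at infinity. Since $\varphi(\xi)=1-|\xi|^2/2+o(|\xi|^2)$, there is $\varepsilon>0$ with $|\varphi(\xi)|\le e^{-\varepsilon|\xi|^2}$ for $|\xi|\le1$.

Write $w=w_1+w_2$ with $w_1=\min(w,1)\in L^2$, so that $w_2\ge0$ has mass less than one. Choose $\eta\in(0,1)$ such that $|\hat w_2|\le\eta$ everywhere and $|\hat w|\le\eta$ for $|\xi|\ge1$. For $r=nN+l$ with $0\le l<n$, the measure $\nu_r=(w^N-w_2^N)U^l$ satisfies $0\le\nu_r\le U^r$ and
$$\big|\hat\nu_r-\varphi^r\mathbf 1_{|\xi|\le1}\big|\le\eta^N\mathbf 1_{|\xi|\le1}+N\eta^{N-1}|\hat w_1| .$$
The right side is exponentially small in $L^2$, and remains so after substituting $\xi/\sqrt r$ for $\xi$. By dominated convergence,
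$$\varphi(\xi/\sqrt r)^r\mathbf 1_{|\xi|\le\sqrt r}\to e^{-|\xi|^2/2}\quad\text{in }L^2 .$$

By Plancherel's theorem, the image of $\nu_r$ under $x\mapsto x/\sqrt r$ has a density $h_r$ converging to $\gamma_1$ in $L^2$. As $\pi_r\ge h_r\ge0$,
$$|\pi_r-\gamma_1|(\mathbb R^d)\le2\int(\gamma_1-h_r)_+\to0,$$
because the integrand tends to zero in measure and is dominated by $\gamma_1$. Finally, Cauchy–Schwarz gives $\delta_r^2\le4(1+d)\,|\pi_r-\gamma_1|(\mathbb R^d)$. ∎

Let $P$ and $Q$ be the laws of $u/\sqrt r$ and $z/\sqrt r$, so that $P^r=\pi_r$ and $Q^j=\gamma_{j/r}$.

**Lemma 4 (Smoothed Replacement).** *For $1\le i\le r$ and $\tau\in[\frac13,1]$, we have $\|\gamma_\tau(P^i-Q^i)\|_*\le C/r$.*

*Proof.* Define
$$D_h(x)=\tfrac12\big(\gamma_\tau(x+h)+\gamma_\tau(x-h)\big)-\gamma_\tau(x)-\tfrac12h^\top\nabla^2\gamma_\tau(x)h .$$
Then $\|D_h\|_*\le C|h|^4$, uniformly in $\tau$. For $|h|\le1$ this is Taylor's theorem with integral remainder, since the fourth derivatives of $\gamma_\tau$ have bounded $\|\cdot\|_*$ norms. For $|h|>1$, each term separately has norm at most $C|h|^2$.

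The laws $P$ and $Q$ are symmetric with equal covariances. Therefore
$$\gamma_\tau(P-Q)=\mathbb ED_{u/\sqrt r}-\mathbb ED_{z/\sqrt r},$$
which has norm at most $C/r^2$. Now use
$$P^i-Q^i=(P-Q)\sum_{l=0}^{i-1}P^lQ^{i-1-l}.$$
The sum has at most $r$ terms. Each is a probability measure with second moment at most $d$, and so has norm at most $1+\sqrt d$. ∎

*Proof of Theorem 3.* For $r\ge2$, put $i=\lfloor r/2\rfloor$ and $j=r-i$. Both are at least $r/3$, and
$$P^r-Q^r=(P^i-Q^i)(P^j-Q^j)+Q^j(P^i-Q^i)+Q^i(P^j-Q^j).$$
The measure $P^i-Q^i$ is the image of $\pi_i-\gamma_1$ under $x\mapsto\sqrt{i/r}\,x$, so its norm is at most $\delta_i$. The same holds for $j$. Lemma 4 bounds the last two terms, giving
$$\delta_r\le\delta_i\delta_j+C/r .$$
By Lemma 3, there is $r_0\ge2$ such that $\delta_j\le1/6$ whenever $r\ge r_0$. For such $r$,
$$r\delta_r\le\tfrac12\,i\delta_i+C .$$
By induction, $r\delta_r\le\max\big(2C,\ \max_{l<r_0}l\delta_l\big)$ for all $r$. ∎
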